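# Fixed relative precision estimators of arbitrary path probabilities for compound Poisson and Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a pure jump Lévy process of finite variation, with an unknown Lévy measure on a known set. Let $\theta>0$ be the probability of an arbitrary event, or the mean of a $[0,1]$-valued functional, determined by the path on $[0,1]$. Denote by $v(p)$ the largest Cramér–Rao variance of $\log\theta$ among processes with $\theta\ge p$, or $1$ if this is larger. For $\varepsilon\le1/4$ and $\alpha\le1/2$ we construct a sequential estimator with $\mathbb P(|\hat\theta-\theta|<\varepsilon\theta)\ge1-\alpha$ and mean observation time
$$\mathbb ET\le\big[(2+C\varepsilon^{1/3})\,v(\theta)+C\varepsilon\log(\mathrm e/\theta)\big]\,\varepsilon^{-2}\log(4/\alpha),$$
where $C$ is a universal constant. Whenever $v>1$, the leading term is worst case optimal as $\varepsilon,\alpha\to0$, including the factor $2$. The main tool is a dimension-free inequality which controls all chaos components of a bounded nonnegative Poisson functional by the worst case size of the first one.

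*Keywords:* Lévy processes; Rare events; Relative error; Sequential estimation; Worst case efficiency; U-statistics

## 1. Introduction

Suppose that the losses of an insurer form a compound Poisson process
$$X(t)=\sum_{i=1}^{N(t)}Y_i,$$
with unknown intensity and unknown law of the claims. For claims in $(0,1]$, Niemiro (2019, Theorems 3.2 and 4.1) determined how long $X$ has to be observed to estimate the growth rate $\mu=\mathbb EX(1)$ with relative precision $\varepsilon$ and confidence $1-\alpha$. The worst case mean time is asymptotic to $2\log\alpha^{-1}/(\mu\varepsilon^2)$. This continued the work of Dagum et al. (2000) and Gajek et al. (2013) on means of bounded variables.

Relative precision matters most for a different kind of quantity: the probability $\theta$ of a rare event, such as ruin within a year. One can treat successive years as Bernoulli trials, at a cost proportional to $1/\theta$. This can be very wasteful, because claims from different years can be recombined into many new years. The event can then be assessed long before it first occurs. We ask for the true cost, for an arbitrary event.

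There is a natural candidate. Let $V(\nu)$ be the Cramér–Rao variance of $\log\theta$ per unit of time at the Lévy measure $\nu$. Let $v(p)$ be the larger of $1$ and $\sup\{V(\nu):\theta(\nu)\ge p\}$. This quantity involves only the first derivative of $\theta$, whereas $\theta$ is a highly nonlinear function of an infinite-dimensional parameter. Nevertheless it gives the answer. Theorems 3.2 and 4.1 show that the smallest possible worst case mean time over $\{\theta\ge p\}$ is
$$(2+o(1))\,v(p)\,\frac{\log\alpha^{-1}}{\varepsilon^2}\qquad(\varepsilon,\alpha\to0).\tag{1.1}$$
This holds *uniformly over all events, all sets of admissible jumps and all $p$*, provided that $v(p)>1$ and $\varepsilon\log(1/p)=o(v(p))$. One procedure serves all $p$. We assume no smoothness or monotonicity of the event, and the jumps may be unbounded and infinitely many.

For a fixed event and a fixed process, efficiency as $\varepsilon\to0$ belongs to the classical theory of U-statistics (Hoeffding, 1948; Sproule, 1985). The difficulty lies in the uniformity. The recombination estimator $U_t$ based on time $t$ satisfies the elementary bound
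$$\operatorname{Var}U_t/\theta^2\le V(\nu)/t+1/(\theta t^2).$$
Its second term is negligible only for $t\gg1/(\theta V)$, which may be almost the waiting time for the event itself. Theorem 3.1 replaces $1/\theta$ in this bound by $C\,(v(\theta)+\log(\mathrm e/\theta))^2$.

Huang et al. (2024) studied the data needed for tail probabilities of i.i.d. sums. For decreasing Poisson functionals, variance bounds follow from the restricted hypercontractivity of Nourdin et al. (2020). The closest general tool is global hypercontractivity on finite product spaces (Keevash et al., 2024; Keller et al., 2023). If prescribing any $i$ inputs multiplies $\theta$ by at most $r^i$, then Theorem 1.5 of the latter paper controls the chaos components in terms of the *product* $r^2\log(1/\theta)$. In our problem $r$ can be of order $v$, and (1.1) needs the *sum* $v+\log(1/\theta)$. We obtain it by a combinatorial argument in the spirit of the deletion method (Janson and Ruciński, 2004) and of spread families (Alweiss et al., 2021).

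## 2. Statement of the problem

Fix a Borel set $J\subset\mathbb R\setminus\{0\}$. The unknown parameter $\nu$ is any measure on $J$ with $\int\min(|x|,1)\,\nu(\mathrm dx)<\infty$, and $X(t)$ is the sum of the jumps up to time $t$. Their sizes form a Poisson point process $\Pi_t$ with intensity $t\nu$. We estimate
$$\theta=\theta(\nu)=\mathbb E_\nu F(\Pi_1),$$
where $F$ is a known measurable function with values in $[0,1]$. Every $[0,1]$-valued functional of the path on $[0,1]$ reduces to this form: given their sizes, the jumps occur at independent uniform times, which can be averaged out. Independent noise with a known law can be averaged out too.

An *$\varepsilon$-$\alpha$-approximation* is a stopping time $T$ together with an estimator $\hat\theta$ based on the path up to $T$, such that, for every $\nu$ with $\theta(\nu)>0$, the time $T$ is a.s. finite and
$$\mathbb P_\nu(|\hat\theta-\theta|<\varepsilon\theta)\ge1-\alpha.\tag{2.1}$$
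Its cost is $\mathbb E_\nu T$. Computation is not counted.

Write $D_xF(\eta)=F(\eta+\delta_x)-F(\eta)$ and define
$$g_\nu(x)=\frac{\mathbb E_\nu D_xF(\Pi_1)}{\theta(\nu)},\qquad V(\nu)=\int g_\nu^2\,\mathrm d\nu,\qquad v(p)=\max\Big(1,\sup_{\theta(\nu)\ge p}V(\nu)\Big).$$
Note that $g_\nu\ge-1$. The function $v$ is nonincreasing and depends only on $F$ and $J$.

We use the Mecke equation and two further standard facts (Last and Penrose, 2017, Chapters 4, 18 and 19). First, the derivative of $\log\theta$ at $\nu$ along a finite perturbation $\sigma$ is $\int g_\nu\,\mathrm d\sigma$. This identifies $V(\nu)$ as the Cramér–Rao variance. Second, a square integrable function $H$ of a Poisson process with intensity $\lambda$ satisfies
$$\operatorname{Var}H=\sum_{j\ge1}\frac1{j!}\int(\mathbb ED_{x_1}\cdots D_{x_j}H)^2\,\mathrm d\lambda^j.$$

For $t\ge1$, retain each point of $\Pi_t$ independently with probability $1/t$. Let $U_t$ be the conditional mean, given $\Pi_t$, of $F$ evaluated at the retained points. Then $\mathbb EU_t=\theta$. Along the integers, $U_t=\mathbb E[F(\Pi_1)\mid\Pi_t,\Pi_{t+1},\dots]$ is a reverse martingale. Each difference operator applied to $U_t$ produces a factor $1/t$, so
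$$\frac{\operatorname{Var}U_t}{\theta^2}=\sum_{j\ge1}\frac{q_j}{t^j},\qquad q_j=\frac1{j!\,\theta^2}\int\big(\mathbb ED_{x_1}\cdots D_{x_j}F(\Pi_1)\big)^2\mathrm d\nu^j.\tag{2.2}$$
Here $q_1=V(\nu)$ and $\sum_jq_j\le1/\theta$. In particular $v(p)$ is finite for $p>0$.

The letter $C$ denotes universal constants which may change from line to line. Constants implied by $O(\cdot)$ are universal too.

## 3. Construction of an $\varepsilon$-$\alpha$-approximation

### 3.1. Auxiliary results

In this subsection $\Omega$ is a finite set with weights $m_x>0$. Put $m^S=\prod_{x\in S}m_x$ and $\|a\|^2=\sum_xa_x^2m_x$. A function *of degree $i$* is a function $f$ on the $i$-element subsets of $\Omega$. For such $f$ let
$$\|f\|^2=\sum_Of(O)^2m^O,\qquad Z_f(W)=\sum_{O\subset W}f(O).$$
For $1\le r\le i$ define a nonnegative function $f_r$ of degree $i-r$ by
$$f_r(c)^2=\binom ir^{-1}\sum_{|R|=r,\ R\cap c=\emptyset}f(c\cup R)^2m^R.$$
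Then $\|f_r\|=\|f\|$.

**Lemma 3.1.** *Let $n\ge1$ be an integer and $w,\delta>0$. Let $\xi$ be a random subset of $\Omega$ with $\mathbb P(S\subset\xi)\le\delta\,m^Sw^{-|S|}$ whenever $|S|\ge n$. Let $f\ge0$ have degree $i\ge1$ and norm $1$. There is a function $G=G(\xi)\ge0$ with $\mathbb EG\le\delta$ such that every $W\subset\xi$ has a subset $S$, $|S|<n$, satisfying*
$$L_r(S):=\sum_{\substack{c\subset S\\|c|=i-r}}\Big(\sum_{\substack{R\subset W\setminus S\\|R|=r}}f(c\cup R)^2\Big)^{1/2}\le\Big[\binom ir\Big(\frac2w\Big)^r\Big]^{1/2}\Big(Z_{f_r}(S)+\mathbb I(r=i)\sqrt G\Big)\tag{3.1}$$
*for all $r=1,\dots,i$.*

**Proof.** We run a Markov chain on subsets of $\Omega$, independently of $\xi$. It starts from $\emptyset$ and stops as soon as it has at least $n$ elements. From the state $S$ it chooses, in turn,

- $r\in\{1,\dots,i\}$ with probability $2^{-r}$;
- $c\subset S$ of size $i-r$ with probability $f_r(c)/Z_{f_r}(S)$;
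- $R$ of size $r$, disjoint from $c$, with probability $f(c\cup R)^2m^R/\big(\binom irf_r(c)^2\big)$.

If $R\cap S=\emptyset$, it moves to $S\cup R$. In all other cases, including when no $r$ is chosen or $Z_{f_r}(S)=0$, it is killed. It makes at most $n$ steps.

Put $\Phi_W(S)=\mathbb I(S\subset W)\,w^{|S|}/m^S$, and let $\Phi_W=0$ after killing. Let $G(\xi)$ be the mean final value of $\Phi_\xi$, the mean being taken over the chain. The hypothesis gives $\mathbb EG\le\delta$.

Fix $W\subset\xi$, and let $S\subset W$ with $|S|<n$. If $L_r(S)>0$, one step from $S$ multiplies $\Phi_W$ on average by at least
$$\frac{(w/2)^r}{\binom irZ_{f_r}(S)}\sum_{c\subset S,\ f_r(c)>0}\ \sum_{R\subset W\setminus S}\frac{f(c\cup R)^2}{f_r(c)}\ \ge\ \frac{(w/2)^rL_r(S)^2}{\binom irZ_{f_r}(S)^2},\tag{3.2}$$
by the Cauchy–Schwarz inequality.

If some $S$ satisfies (3.1) for all $r$ without the term $\sqrt G$, we are done. Otherwise (3.2) shows that $\Phi_W$ is a submartingale along the chain. Since $\Phi_\xi\ge\Phi_W$ and $Z_{f_i}\equiv1$, its first step gives $G\ge(w/2)^iL_i(\emptyset)^2$. Also $L_r(\emptyset)=0$ for $r<i$. Hence $S=\emptyset$ satisfies (3.1). ∎

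The next proposition is the core of the paper.

**Proposition 3.1.** *Suppose that a random subset $\xi$ of $\Omega$ satisfies*
$$\mathbb E\prod_{x\in\xi}(1+a_x)^2\le\mathrm e^{2\|a\|}\quad\text{for all }a\ge0.\tag{3.3}$$
*Then, for every $j\ge0$,*
$$b_j:=\Big(\sum_{|O|=j}\mathbb P(O\subset\xi)^2/m^O\Big)^{1/2}\le C^j.$$

**Proof.** We have $b_0=1$, and $\mathbb EZ_f(\xi)\le b_i\|f\|$ for $f$ of degree $i$. Replacing $a_x$ by $\sqrt{t/m_x}$ on a set $S$ in (3.3), we get
$$\mathbb E\Big[\mathbb I(S\subset\xi)\prod_{x\in\xi\setminus S}(1+a_x)^2\Big]\le m^St^{-|S|}\exp\big(2\sqrt{t|S|}+2\|a\|\big),\qquad t>0.\tag{3.4}$$
The choice $t=|S|$, $a=0$ gives $\mathbb P(S\subset\xi)\le m^S(\mathrm e^2/|S|)^{|S|}$. Thus Lemma 3.1 applies for every $n$, with $w=n/\mathrm e^3$ and $\delta=\mathrm e^{-n}$. Denote its function $G$ by $G_n$, and put $\kappa=2\mathrm e^3$, so that $2/w=\kappa/n$. Fix $j\ge1$.

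*Step 1: small subsets of $\xi$.* Let $k=\lceil\sqrt j\rceil$. For $f\ge0$ of degree $i\le j$ put
$$Z_f^*=\max_{W\subset\xi}Z_f(W)(1+|W|/k)^{-k}.$$
Let $u_i$ be the supremum of $\mathbb EZ^*_f$ over such $f$ of norm $1$. Then $u_0=1$. We claim that $u_i\le C^i$.

Let $i\ge1$, let $W$ be a maximizer, and assume $Z_f(W)>0$. Put $N=|W|\ge i$. Comparing $W$ with $W\setminus\{x\}$ gives, for each $x\in W$,
$$\sum_{x\in O\subset W}f(O)\ge Z_f(W)\Big[1-\Big(1-\frac1{N+k}\Big)^k\Big]\ge\frac{k\,Z_f(W)}{2(N+k)}.$$
Take $S$ from Lemma 3.1 with $n=\lceil N/2\rceil$. Let $z_r$ be the sum of $f(O)$ over $O\subset W$ with $|O\setminus S|=r$, and put $h=\min(N,k)$. Summing the last inequality over the at least $N/2$ points of $W\setminus S$ yields $\sum_rrz_r\ge hZ_f(W)/8$. The terms with $r<h/16$ contribute at most $hZ_f(W)/16$. Therefore
$$Z_f(W)\le16\sum_{r\ge h/16}rz_r.$$
For these $r$ we have $i\le h^2\le256r^2$, and so
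$$\binom{2n}r\binom ir\Big(\frac\kappa n\Big)^r\le\Big(\frac{2\mathrm e^2\kappa i}{r^2}\Big)^r\le C^r.$$
Since $z_r\le\binom{2n}r^{1/2}L_r(S)$, inequality (3.1) gives
$$Z_f^*\le\sum_{r=1}^iC^rZ^*_{f_r}+C^i\sum_{n\ge1}\sqrt{G_n}.$$
As $\sum_n\mathrm e^{-n/2}<2$, it follows that $u_i\le3\sum_{r=1}^iC^ru_{i-r}$. Induction gives $u_i\le(4C)^i$, as claimed. Consequently, for $f\ge0$ of degree $j$ and norm $1$,
$$\mathbb E\max_{W\subset\xi,\ |W|\le n}Z_f(W)\le C^j(1+n)^k.\tag{3.5}$$

*Step 2: reducible sets.* Put $B(S)=\mathbb P(S\subset\xi)/m^S$, and ignore sets with $B(S)=0$. By (3.4) with $t=1$, the *deficit* $d(S)=2|S|-\log B(S)$ is nonnegative. For $|c|=j-1$ and $x\notin c$ let $\rho_c(x)=B(c\cup\{x\})/B(c)$. Then $\mathbb P(x\in\xi\mid c\subset\xi)=m_x\rho_c(x)$. Jensen's inequality and (3.4) with $t=1$ give
$$2\sum_{x\notin c}m_x\rho_c(x)\log(1+a_x)\le d(c)+2\|a\|.\tag{3.6}$$

Call a $j$-set *reducible* if it can be written as $c\cup\{x\}$ with $\rho_c(x)\le1/(1+d(c))$. For fixed $c$, let $y$ be the sum of $m_x\rho_c(x)^2$ over the points $x$ satisfying this inequality. Use (3.6) with $a_x=(1+d(c))\rho_c(x)\le1$ at these points and $a_x=0$ elsewhere. We obtain $y\le1+2\sqrt y$, so $y\le6$. Hence
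$$b_j^2\le6b_{j-1}^2+b^2,\qquad\text{where}\quad b^2=\sum_{O\text{ irreducible}}B(O)^2m^O.\tag{3.7}$$

*Step 3: irreducible sets have few completions.* For $\Delta\ge1$ and $|c|=j-1$ let
$$\Gamma(c)=\{x\notin c:\ c\cup\{x\}\text{ is irreducible and has deficit at most }\Delta\}.$$
Let $\gamma$ be the total weight of $\Gamma(c)$. We show that
$$\sqrt\gamma\le7\Delta.\tag{3.8}$$
On $\Gamma(c)$ we have $\rho_c\ge\rho:=\max\{1/(1+d(c)),\mathrm e^{d(c)-\Delta}\}$. Taking for $a$ the indicator of $\Gamma(c)$ in (3.6), we get $\gamma\rho\le d(c)+2\sqrt\gamma$. If $d(c)\le2\Delta$, then $\rho\ge1/(3\Delta)$, so $\gamma\le6\Delta^2+6\Delta\sqrt\gamma$. If $d(c)>2\Delta$, then $\rho\ge\mathrm e^{d(c)/2}\ge\max(1,d(c))$, so $\gamma\le1+2\sqrt\gamma$. Both cases give (3.8).

*Step 4: large subsets of $\xi$.* Assume $b>0$. Let $f=B/b$ on irreducible $j$-sets and $f=0$ elsewhere. Then $\|f\|=1$ and $\mathbb EZ_f(\xi)=b$. Write $z(n)$ for the maximum in (3.5). We bound $z(2n)-z(n)$, using Step 3 with $\Delta=3j\log(2n)$.

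Call an irreducible set $O\subset\xi$ *bad* if $d(O)>\Delta$, or if for some $x\in O$ the set $\xi\setminus O$ has at least $15\Delta$ points in $\Gamma(O\setminus\{x\})$. Otherwise call it *good*. Apply (3.4) with $t=1$ and with $a$ the indicator of $\Gamma(O\setminus\{x\})$. By (3.8),
$$\mathbb P(O\subset\xi,\ O\text{ bad})\le m^O\mathrm e^{2j}\big(\mathrm e^{-\Delta}+j\,4^{-15\Delta}\mathrm e^{14\Delta}\big)\le(j+1)\,m^O\mathrm e^{2j-\Delta}.$$

Let $W$ attain $z(2n)$. It has at most $(2n)^j$ subsets of size $j$. By the Cauchy–Schwarz inequality, the mean contribution of bad sets to $Z_f(W)$ is at most
$$\big[(2n)^j(j+1)\,\mathrm e^{2j-\Delta}\big]^{1/2}\le C^j/n.$$

A set of size $j-1$ lies in at most $16\Delta$ good sets. Hence a set of size $j-r$ lies in at most $N_r=16\Delta\binom{2n}{r-1}$ good subsets of $W$. Take $S\subset W$ from Lemma 3.1. Then $z(2n)-z(n)\le Z_f(W)-Z_f(S)$, and good sets contribute at most $\sum_{r=1}^j\sqrt{N_r}\,L_r(S)$ to this difference. Moreover,
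$$N_r\binom jr\Big(\frac\kappa n\Big)^r\le\frac{16\Delta}n\,\frac{(4\kappa j)^r}{(r!)^2}.$$
Put $b^*=\max_{i<j}b_i\ge1$. The last factor in (3.1) has mean at most $2b^*$, and $2\sqrt\kappa<13$. Thus
$$\mathbb E[z(2n)-z(n)]\le C^j/n+8\sqrt{3j\log(2n)/n}\;\mathrm e^{13\sqrt j}\,b^*.$$

Let $n_0$ be the least power of $2$ with $n_0\ge\mathrm e^{60\sqrt j}$. The sum of these bounds over $n=n_0,2n_0,4n_0,\dots$ is at most $C^j+Cb^*$. By (3.5), $\mathbb Ez(n_0)\le C^j$. Since $z(n)=Z_f(\xi)$ for large $n$, we conclude that $b\le C^j+Cb^*$. Together with (3.7), this gives $b_j\le C^j+C\max_{i<j}b_i$. Induction on $j$ completes the proof. ∎

A Poisson process with many points does not satisfy (3.3) with a useful constant. We therefore need a version with random signs. For real $f$ of degree $j$, $K\ge2$ and $Y\subset\Omega$, put
$$\Theta_f(Y)=\Big(\mathbb E_\omega\Big|\sum_{O\subset Y}f(O)\prod_{x\in O}\omega_x\Big|^K\Big)^{1/K},$$
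where the $\omega_x$ are independent symmetric signs. Bonami's inequality (Bonami, 1970) states that a multilinear polynomial of degree $r$ in such signs has $L^K$ norm at most $(K-1)^{r/2}$ times its $L^2$ norm.

**Corollary 3.1.** *Let $K\ge2$. Suppose that a random subset $Y$ of $\Omega$ satisfies*
$$\mathbb E\prod_{x\in Y}(1+a_x)^2\le\exp\Big\{2\sqrt K\|a\|+2\sum_x(2a_x+a_x^2)m_x\Big\}\quad\text{for all }a\ge0.\tag{3.9}$$
*Then $\mathbb E\Theta_f(Y)\le(CK)^{j/2}\|f\|$ for every $f$ of degree $j\ge1$.*

**Proof.** Let $\|f\|=1$. Take $a_x=(m_x^{-1/2}-1)_+$ on a set $S$ and $a_x=0$ elsewhere. For $|S|\ge K$, (3.9) gives $\mathbb P(S\subset Y)\le m^S\mathrm e^{4|S|}$. Apply Lemma 3.1 to $|f|$ with $n=\lceil K\rceil$, $w=\mathrm e^{-4}$, $\delta=1$ and $W=Y$. It provides a random set $S\subset Y$ with $|S|\le K$. Group the sets $O$ according to $c=O\cap S$. The triangle inequality and Bonami's inequality give
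$$\Theta_f(Y)\le Z_{|f|}(S)+\sum_{r=1}^j\Big[\binom jr(2\mathrm e^4K)^r\Big]^{1/2}\Big(Z_{f_r}(S)+\mathbb I(r=j)\sqrt G\Big).\tag{3.10}$$

We claim that
$$\mathbb E\prod_{x\in S}(1+a_x)^2\le\mathrm e^{10\sqrt K\|a\|}\quad\text{for all }a\ge0.$$
Write $\|a\|=\tau\sqrt K$ with $\tau>0$. Suppose first that $\tau\le1$. The points with $a_x\le\tau$ contribute a factor of at most $\mathrm e^{2\tau K}$. For $a'=a\,\mathbb I(a>\tau)$, both $\sum a'_xm_x$ and $\|a'\|^2$ are at most $\tau K$. So (3.9) bounds the mean of the remaining product by $\mathrm e^{8\tau K}$. If $\tau>1$, use $1+a\le\tau(1+a/\tau)$ and the first case to get the bound $\tau^{2K}\mathrm e^{10K}\le\mathrm e^{10\tau K}$. This proves the claim.

Thus $S$ satisfies (3.3) for the weights $25Km_x$. Proposition 3.1 gives $\mathbb EZ_{|f|}(S)\le(CK)^{j/2}$ and $\mathbb EZ_{f_r}(S)\le(CK)^{(j-r)/2}$. It remains to take expectations in (3.10). ∎

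### 3.2. The variance of $U_t$

Call a Borel function on $J$ *local* if it is bounded and vanishes near $0$. From now on, $\|a\|$ is the norm in $L^2(\nu)$.

**Theorem 3.1.** *Let $\theta=\theta(\nu)>0$ and $K\ge\max\{2,\log(2/\theta)\}$. Suppose that*
$$\theta\big((1+a)^2\nu\big)\le\theta\,\mathrm e^{2\sqrt K\|a\|}\quad\text{for all local }a\ge0.\tag{3.11}$$
*Then $q_j\le(CK)^j$ for all $j\ge1$. Consequently there is a universal constant $C_0\ge2$ such that*
$$\frac{\operatorname{Var}U_t}{\theta^2}\le\frac{V(\nu)}t+\frac{C_0K^2}{t^2}\qquad\text{for }t\ge C_0K.\tag{3.12}$$

**Proof.** Let $\xi,\xi'$ be independent Poisson processes on $(\mathbb R\setminus\{0\})\times[0,1]$ with intensity $m=\nu\otimes\mathrm{Leb}$. Let $F=F(\xi)$ depend on the first coordinates only. Put $Y=\xi+\xi'$, and give the points of $\xi$ the sign $+1$ and those of $\xi'$ the sign $-1$. Given $Y$, these signs $\omega_y$ are independent and symmetric.

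Let $f$ be a symmetric continuous function of $j$ points with compact support, normalized by $\frac1{j!}\int f^2\mathrm dm^j=1$. Put $\Psi=\sum_{O\subset Y}f(O)\prod_{y\in O}\omega_y$. The multivariate Mecke equation gives $\mathbb E\Psi=0$ and
$$\mathbb E[F\Psi]=\frac1{j!}\int f\cdot\mathbb ED_{x_1}\cdots D_{x_j}F\,\mathrm dm^j.$$
By density, $\theta\sqrt{q_j}=\sup_f\mathbb E[(F+\theta)\Psi]$.

Let $M=\mathbb E[F+\theta\mid Y]\ge\theta$. Since $F+\theta\le2$, Hölder's inequality gives
$$\mathbb E[(F+\theta)|\Psi|\mid Y]\le M(2/M)^{1/K}\Theta_f(Y)\le\mathrm e\,M\,\Theta_f(Y).$$
Let $\mathbb Q$ be the probability measure with density $(F+\theta)/(2\theta)$. We have shown that
$$\sqrt{q_j}\le2\mathrm e\,\sup_f\mathbb E_{\mathbb Q}\Theta_f(Y).$$

Let $a(x,u)\ge0$ be bounded with compact support, and define $\bar a\ge0$ by $(1+\bar a(x))^2=\int_0^1(1+a(x,u))^2\mathrm du$. Minkowski's inequality gives $\|\bar a\|\le\|a\|_{L^2(m)}$. By the formula for Poisson likelihood ratios,
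$$\mathbb E_{\mathbb Q}\prod_{y\in Y}(1+a(y))^2=\frac{\theta((1+\bar a)^2\nu)+\theta}{2\theta}\exp\Big\{2\int(2a+a^2)\,\mathrm dm\Big\}.$$
In view of (3.11), this is bounded as in (3.9).

Choose a compact set $A$ such that $f$ is supported in $A^j$. Partition $A$ into finitely many cells, discard the null cells, and weight the others by $m$. The set of cells hit by $Y$ satisfies (3.9) under $\mathbb Q$. Apply Corollary 3.1 to the values of $f$ at representatives of the cells, and let the mesh tend to $0$. The upper limit of the discrete norms is at most $1$. Since $Y$ has finitely many points in $A$, all distinct, the discrete versions of $\Theta_f(Y)$ converge to it. Fatou's lemma gives $\mathbb E_{\mathbb Q}\Theta_f(Y)\le(CK)^{j/2}$.

This proves the bound on $q_j$, and (3.12) follows from (2.2). ∎

The next lemma verifies (3.11) and collects the other properties of $v$ that we need.

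**Lemma 3.2.** *Let $p>0$ and $v=v(p)$. In (i) and (ii), let $\theta(\nu)\ge p$.*

*(i) For every local $a\ge-1/2$ we have $\theta((1+a)^2\nu)\le\theta(\nu)\mathrm e^{2\sqrt v\|a\|}$. Moreover, $|g_\nu|\le\mathrm e^3v$.*

*(ii) Let $h=g_\nu\mathbb I(|x|>\delta)$ for some $\delta>0$, and $\varphi(s)=\theta((1+sh)\nu)/\theta(\nu)$. For $|s|\le1/(4\mathrm e^3v)$,*
$$\varphi(s)=1+s\|h\|^2+O(s^2v^2),\qquad\varphi'(s)=\|h\|^2+O(|s|v^2).$$

*(iii) For $0<\eta\le1/2$ we have $v((1-\eta)p)\le(1+C\eta)v(p)$.*

**Proof.** (i) Along $\nu_s=(1+sa)^2\nu$, $0\le s\le1$,
$$\frac{\mathrm d}{\mathrm ds}\log\theta(\nu_s)=2\int g_{\nu_s}a(1+sa)\,\mathrm d\nu\le2\|a\|\sqrt{V(\nu_s)}.$$
This is at most $2\sqrt v\|a\|$ whenever $\theta(\nu_s)\ge\theta(\nu)$. Integrating from the last $s$ with $\theta(\nu_s)\le\theta(\nu)$ proves the first assertion.

Along $\nu+s^2\delta_x$ the same argument gives $\theta(\nu+\delta_x/v)\le\mathrm e^2\theta(\nu)$. The added intensity produces exactly one jump with probability $\mathrm e^{-1/v}/v$. Hence $1+g_\nu(x)\le\mathrm e^3v$.

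(ii) The formula
$$\varphi(s)=\theta(\nu)^{-1}\,\mathrm e^{-s\int h\,\mathrm d\nu}\;\mathbb E\Big[F(\Pi_1)\prod_{x\in\Pi_1}(1+sh(x))\Big]$$
defines an entire function, with $\varphi(0)=1$ and $\varphi'(0)=\|h\|^2\le v$. For complex $s$ with $|s|\le1/(2\mathrm e^3v)$, apply (i) to $a=|1+sh|^{1/2}-1$. We have $|a|\le|sh|\le1/2$ and $|1+z|-1-\operatorname{Re}z\le|z|^2/2$. Therefore
$$|\varphi(s)|\le\exp\big(2\sqrt v\,|s|\,\|h\|+|s|^2\|h\|^2/2\big)\le\mathrm e.$$
Cauchy's estimates give both expansions.

(iii) By iteration it suffices to consider $\eta$ below a universal constant. We may assume that $v'=v((1-\eta)p)>1$. Choose $\nu$ with $\theta(\nu)\ge(1-\eta)p$, and $h$ as in (ii) with $\|h\|^2\ge(1-\eta)v'$. Put $s=2\eta/v'$ and $\nu'=(1+sh)\nu$. By (ii), $\varphi(s)\ge1/(1-\eta)$, so $\theta(\nu')\ge p$. Since $\varphi'(s)/\varphi(s)=\int g_{\nu'}h\,\mathrm d\nu$, the Cauchy–Schwarz inequality yields
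$$v(p)\ge V(\nu')\ge\frac{(\varphi'(s)/\varphi(s))^2}{\int h^2(1+sh)^{-1}\mathrm d\nu}\ge(1-C\eta)v'.\qquad∎$$

By (i), inequality (3.12) holds at every $\nu$ with $\theta(\nu)>0$ for $K=K(\theta)$, where
$$K(p)=v(p)+\log(\mathrm e/p).$$
We set $v(0)=K(0)=\infty$.

### 3.3. The sequential estimator $\hat\theta$

We combine independent copies of $U_t$ by a relative error version of the estimator of Catoni (2012); see also Huber (2019).

**Lemma 3.3.** *Let $0<\varepsilon\le1/4$ and $0<\delta<1$. Let $Z_1,Z_2,\dots$ be i.i.d. and nonnegative, with mean $\theta>0$ and variance at most $\sigma^2\theta^2$, where $\sigma$ is known. Then*
$$n=\Big\lceil\frac{2(\sigma^2+\varepsilon^2)\log(2/\delta)}{\varepsilon^2(1-2\varepsilon^2)}\Big\rceil$$
*observations suffice for an estimator $\tilde\theta$ with $\mathbb P(|\tilde\theta-\theta|<\varepsilon\theta)\ge1-\delta$.*

**Proof.** Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $s=\varepsilon/(\sigma^2+\varepsilon^2)$. The function $H(y)=\sum_{i\le n}\psi(s(Z_i/y-1))$ is continuous and nonincreasing for $y>0$. Let $\tilde\theta=\sup\{y>0:H(y)\ge0\}$, with $\sup\emptyset=0$.

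We have $\mathrm e^{\pm\psi(x)}\le1\pm x+x^2/2$. With $\lambda=1/(1\pm\varepsilon)$, Markov's inequality gives
$$\mathbb P\big(\pm H((1\pm\varepsilon)\theta)\ge0\big)\le\exp\Big\{-n\Big(s\lambda\varepsilon-\frac{s^2\lambda^2(\sigma^2+\varepsilon^2)}2\Big)\Big\}=\exp\Big\{-\frac{n\varepsilon^2(1-(1-\lambda)^2)}{2(\sigma^2+\varepsilon^2)}\Big\}.$$
As $(1-\lambda)^2\le2\varepsilon^2$, each probability is at most $\delta/2$. Outside these two events, $|\tilde\theta-\theta|<\varepsilon\theta$. ∎

Put $\delta=\alpha\varepsilon/4$ and $\eta=\varepsilon^{1/3}/4$. Our procedure has three stages, each using a fresh part of the trajectory.

1. Let $M$ be the least odd integer with $2^{-M/2}\le\delta$. Distribute successive unit intervals cyclically among $M$ independent streams. For $t=1,2,4,\dots$, let $p_t$ be one eighth of the median of their $M$ values of $U_t$. Stop at
$$\hat K=\min\{t:\ t\ge K(p_t)\}.$$
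2. Apply Lemma 3.3 to independent copies of $U_t$ with $t=C_0\hat K$. Use $\sigma^2=1$, precision $\eta$ and error probability $\delta$. From the result $\tilde\theta$ compute $\hat v=\min\{\hat K,\ v(\tilde\theta/(1+\eta))\}$.
3. Apply Lemma 3.3 to independent copies of $U_t$ with $t=C_0\hat K/\varepsilon$. Use $\sigma^2=(\hat v+\varepsilon\hat K)/t$, precision $\varepsilon$ and error probability $\alpha/2$. The result is $\hat\theta$.

Let $T$ be the total observation time.

**Theorem 3.2.** *Let $0<\varepsilon\le1/4$ and $0<\alpha\le1/2$. For every $J$ and every measurable $F$ with values in $[0,1]$, the pair $(T,\hat\theta)$ is an $\varepsilon$-$\alpha$-approximation. At every $\nu$ with $\theta=\theta(\nu)>0$,*
$$\mathbb E_\nu T\le\Big[(2+C\varepsilon^{1/3})\,v(\theta)+C\varepsilon\log\frac{\mathrm e}\theta\Big]\frac{\log(4/\alpha)}{\varepsilon^2}.$$

**Proof.** Write $K=K(\theta)$, $v=v(\theta)$ and $\ell=\log(4/\alpha)$.

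By the maximal inequality for reverse martingales, $\mathbb P(\sup_{t\in\mathbb N}U_t\ge8\theta)\le1/8$ in each stream. Hence, except with probability $2^M8^{-M/2}\le\delta$, all $p_t$ are at most $\theta$. Thus $\mathbb P(\hat K<K)\le\delta$.

For $t\ge C_0K$, (3.12) and Chebyshev's inequality give $\mathbb P(U_t\le\theta/2)\le8K/t$. By Lemma 3.2(iii), $K(\theta/16)\le CK$. So for dyadic $t\ge CK$,
$$\mathbb P(\hat K>t)\le\mathbb P(p_t\le\theta/16)\le(32K/t)^{M/2}\le(32K/t)^2.$$
It follows that $\mathbb E\hat K\le CK$.

Suppose that $\hat K\ge K$. By (3.12), the variance bound used in stage 2 is valid. With conditional probability at least $1-\delta$ we then have $(1-2\eta)\theta\le\tilde\theta/(1+\eta)\le\theta$. In that case Lemma 3.2(iii) gives
$$v\le\hat v\le(1+C\eta)v,\tag{3.13}$$
and, again by (3.12), the variance bound used in stage 3 is valid. The total probability of error is therefore at most $2\delta+\alpha/2\le\alpha$. This proves (2.1).

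The first two stages take time at most $C\hat K\varepsilon^{-2/3}\log(1/\delta)\le C\hat K\ell/\varepsilon$. The third takes time at most
$$\frac{2\hat v\ell}{\varepsilon^2(1-2\varepsilon^2)}+\frac{C\hat K\ell}\varepsilon.$$
We always have $\hat v\le\hat K$. Separating the event $\hat K<K$, the failure of stage 2, and (3.13), we get
$$\mathbb E\hat v\le\delta K+\delta\,\mathbb E\hat K+(1+C\eta)v\le(1+C\eta)v+C\varepsilon K.$$
Hence $\mathbb ET\le(2+C\eta)v\ell/\varepsilon^2+CK\ell/\varepsilon$, which gives the stated bound. ∎

## 4. Worst case lower bound for $\mathbb ET$

We now show that the leading term in Theorem 3.2 cannot be reduced. The change of measure argument is that of Niemiro (2019, Theorem 4.1). Lemma 3.2 supplies the two alternatives, with errors that are uniform in $F$ and $p$.

**Theorem 4.1.** *There are universal constants $\varepsilon_0>0$ and $C$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\alpha<1/2$, $p>0$ and $v(p)>1$. Then every $\varepsilon$-$\alpha$-approximation satisfies*
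$$\sup_{\theta(\nu)\ge p}\mathbb E_\nu T\ge(2-C\varepsilon)\,\frac{v(p)}{\varepsilon^2}\Big(\sqrt{1+\log(2\alpha)^{-1}}-1\Big)^2.$$

The bound of Theorem 3.2 is nonincreasing in $\theta$, so the two theorems together prove (1.1).

**Proof.** Write $v=v(p)$. Choose $\nu$ with $\theta=\theta(\nu)\ge p$, and $h$ as in Lemma 3.2(ii) with $\|h\|^2\ge(1-\varepsilon)v$. We may assume that $\mathbb E_\nu T<\infty$. Put
$$s=(1+C_1\varepsilon)\,\varepsilon/v,\qquad\nu_\pm=(1\pm sh)\nu.$$
If $C_1$ is a large enough universal constant and $\varepsilon_0$ is small enough, Lemma 3.2(ii) gives $\theta(\nu_+)\ge\theta/(1-\varepsilon)$ and $\theta(\nu_-)\le\theta/(1+\varepsilon)$. By (2.1),
$$\mathbb P_{\nu_+}(\hat\theta<\theta)\le\alpha,\qquad\mathbb P_{\nu_-}(\hat\theta\ge\theta)\le\alpha.$$

The log-likelihood ratio of $\nu_\pm$ against $\nu$ up to time $t$ equals $M_\pm(t)-tI_\pm$. Here $I_\pm=\int(\pm sh-\log(1\pm sh))\,\mathrm d\nu$, and under $\mathbb P_\nu$ the process $M_\pm$ is a centred compound Poisson process with variance $t\int\log^2(1\pm sh)\,\mathrm d\nu$. By Lemma 3.2(i), $|sh|\le C\varepsilon$. Hence $I_\pm\le I$ and both variances are at most $2It$, where
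$$I=(1+C\varepsilon)\,\varepsilon^2/(2v).$$

Put $z=I\,\mathbb E_\nu T$. Wald's second identity gives
$$\mathbb E_\nu\max_\pm|M_\pm(T)|\le\big(\mathbb E_\nu M_+(T)^2+\mathbb E_\nu M_-(T)^2\big)^{1/2}\le2\sqrt z.$$
Changing measure at time $T$ and using Jensen's inequality, we obtain
$$2\alpha\ge\mathbb E_\nu\min_\pm\mathrm e^{M_\pm(T)-TI_\pm}\ge\mathrm e^{-2\sqrt z-z}.$$
Thus $\sqrt z\ge\sqrt{1+\log(2\alpha)^{-1}}-1$, and the theorem follows. ∎

**Remark 4.1.** Take $J=(0,1]$ and $F(\eta)=1-\prod_{x\in\eta}(1-x)$. Then $\theta=1-\mathrm e^{-\mu}$, and
$$V(\nu)=\frac{\int x^2\,\mathrm d\nu}{(\mathrm e^\mu-1)^2}\le\frac{\mu}{(\mathrm e^\mu-1)^2},$$
with equality for the Poisson process. As $\mu\to0$ we have $\theta\sim\mu$ and $v(\theta)\sim1/\mu$. So for small growth rates, (1.1) reduces to the cost $2\log\alpha^{-1}/(\mu\varepsilon^2)$ found by Niemiro (2019).

**Remark 4.2.** The function $v(p)$ can be far smaller than $1/p$. Suppose that one extra jump multiplies $\theta$ by at most $b\ge1$, that is, $1+g_\nu\le b$. For local $h$, Jensen's inequality under the law with density $F/\theta$ gives
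$$\int h(1+g_\nu)\,\mathrm d\nu\le\int(\mathrm e^h-1)\,\mathrm d\nu+\log(1/\theta).$$
Taking $h=g_\nu\mathbb I(|x|>\delta)/(2b)$ and letting $\delta\to0$, we get $V(\nu)\le4b\log(1/\theta)$.

For events that extra jumps can only hinder, $b=1$. The cost is then logarithmic in $1/\theta$, with no bound on the jumps.

Next let $\theta=\mathbb P(X(1)+\sigma Z>u)$, with jumps in $(0,1]$, a known $\sigma>0$ and an independent standard normal $Z$. Hölder's inequality for the Gaussian shift gives $b=\exp(\sqrt{2\log(1/\theta)}/\sigma)$. For fixed $\sigma,\varepsilon,\alpha$ the cost is then $\theta^{-o(1)}$ as $\theta\to0$, uniformly in $u$ and $\nu$.

**Remark 4.3.** The optimality proved here is of the worst case kind. We do not claim that the procedure is optimal at each individual $\nu$. Nor do we claim that the term $\varepsilon\log(\mathrm e/\theta)$ in Theorem 3.2 has the best possible order.
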